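# A Square-Root Law for Learned Label Vocabularies under Gaussian Logits

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box prompt learning turns a language model into a classifier by reading its output probabilities on a few label words. When these words are missing, the LEAP method learns them by fitting an $\ell_1$-regularized matrix from the whole token vocabulary to the categories. We ask how many words this objective selects. The classical bound allows one word per training example, and the sharper bounds known for the underlying mixture problem treat the dimension as fixed.

We prove a dimension-free square-root law. Suppose that, on $K$ independent examples of a category, the logits of the $D$ tokens are jointly Gaussian with variances at most $\sigma^2$, and no two logits differ by a constant. For every $\eta>0$ and $t\ge1$, with probability at least $1-e^{-t}$, the exact minimizer selects at most $\Gamma e^{\Gamma\sigma^2}D^{\eta}\sqrt{Kt}$ words for that category, where $\Gamma$ depends only on $\eta$. The mean and covariance are otherwise arbitrary. The exponent $1/2$ is optimal, and exponential dependence on $\sigma^2$ is necessary. The theorem also bounds the support of maximum likelihood Gaussian mixtures with bounded means on finite dictionaries, uniformly in the dimension.

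## 1 Introduction

Large language models (LLMs) are often available only through an interface that returns next-token probabilities. A user who wants a classifier must choose a prompt and a rule that converts those probabilities into categories. Black-box methods such as BBT (Sun et al., 2022) and BDPL (Diao et al., 2023) optimize the prompt and take the rule from a hand-written *label vocabulary*.

LEAP (Anonymous) removes this requirement. It learns a matrix $M$ that maps all $D$ tokens to the categories, with an $\ell_1$ penalty intended to select the relevant tokens. The nonzero entries of $M$ form a learned label vocabulary. However, the convergence analysis of LEAP keeps every entry of $M$ away from zero, so it does not describe this vocabulary.

The penalty weight does not control the vocabulary either. As we show in Section 3, it only rescales $M$. Each column of $M$ solves a maximum likelihood problem for mixture weights, and Carathéodory's theorem allows one token per example (Lindsay, 1983). Much stronger *self-regularization* bounds are known in fixed dimension, but hidden states have thousands of coordinates. This leaves a basic question: **does the objective select a small label vocabulary, whatever the dimension and geometry of the token embeddings?**

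In this paper, we answer this question for Gaussian logits of bounded variance. Our contributions are as follows.

- We prove that the minimizer selects at most $K^{1/2+o(1)}$ words from $K$ examples with high probability, when $D$ is polynomial in $K$ and the logit variances are $o(\log K)$. The embeddings must be distinct, but need no separation, incoherence or rank condition.
- We give exponential tail bounds. If every prompt satisfies the Gaussian assumption, they cover a prompt learned from the same data.
- We prove that the square root, the exponential dependence on the variance, and some dependence on $D$ are all necessary.

To our knowledge, this is the first sublinear bound on the exact support of this estimator that is uniform over dimensions and over bounded dictionaries of polynomial size.

## 2 Related Work

### 2.1 Learning Label Words

Schick et al. (2020) and Gao et al. (2021) search for label words automatically, with the number of words set by the user. Saunshi et al. (2021) analyze linear classifiers on next-token probabilities. In LEAP, the number of words is an outcome of the optimization. The columns of its matrix are empirical log-optimal portfolios (Kelly, 1956; Cover, 1984), with tokens as assets.

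### 2.2 Self-Regularization of Mixture Likelihoods

The nonparametric maximum likelihood estimator (NPMLE) goes back to Kiefer & Wolfowitz (1956). Koenker & Gu (2019) suggested from simulations that it typically has $O(\sqrt K)$ atoms. Polyanskiy & Wu (2020) proved an $O(\log K)$ bound for univariate Gaussian mixtures with subgaussian data, and conjectured a polylogarithmic bound when the dimension is not too large. Polyanskiy & Sellke (2025) treat fixed univariate grids, and show that bounded multivariate data can produce unboundedly many atoms.

The closest results are recent. Han et al. (2026) establish self-regularization for multivariate Gaussian mixtures with means in a bounded hypercube. Jiang (2026) obtains polylogarithmic support in fixed dimension by randomly reweighting the likelihood. Wang (2026) proves almost-sure uniqueness of the Gaussian NPMLE. We study the unweighted likelihood on an arbitrary finite dictionary with unrestricted dimension. In this setting a polylogarithmic bound is false (Theorem 2).

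Our first estimate adapts the link between face dimension and degrees of freedom (Stein, 1981; Meyer & Woodroofe, 2000). We also use Maurey's sampling argument (Pisier, 1981), Gaussian rotation (Pisier, 1986), barycentric spanners (Awerbuch & Kleinberg, 2004), and the small-ball method (Mendelson, 2015). Maurey's argument supplies sparse *approximate* solutions, whereas we count the nonzero entries of the exact one.

## 3 Methodology

### 3.1 Overall Framework

**Notations.** There are $K$ examples with labels $y_i\in[C]$, and $K_c$ of them have label $c$. A prompt $\Phi$ consists of $n$ tokens from a list of size $N$. Given $\Phi$, the LLM returns a positive probability vector $\mathcal G_i\in\mathbb R^D$ on example $i$.

**Learned label vocabulary.** For a fixed prompt and $\lambda>0$, the cross-entropy objective of LEAP is

$$\min_{M\in\mathbb R^{D\times C}}\ -\frac1K\sum_{i=1}^K\log(\mathcal G_iM)_{y_i}+\lambda\|M\|_1,\tag{1}$$

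with value $+\infty$ if a logarithm is undefined. The label words of category $c$ are the support of column $c$ of a minimizer.

### 3.2 Reduction of the Mapping Matrix

**Proposition 1.** *The minimizers of (1) are the matrices whose $c$-th column is $\frac{K_c}{\lambda K}w^c$, where $w^c$ maximizes $\sum_{i:y_i=c}\log\langle\mathcal G_i,w\rangle$ over probability vectors $w$. In particular, the label words do not depend on $\lambda$.*

*Proof.* Replacing a negative entry by zero strictly improves (1), and the objective separates over columns. Write a nonnegative column as $rw$, with $w$ a probability vector. The terms involving $r$ are $-(K_c/K)\log r+\lambda r$, which are minimized at $r=K_c/(\lambda K)$. ∎

We therefore study one category. Except in Corollary 1, $K$ now denotes its number of examples, and

$$\hat w\in\arg\max_{w\ge0,\ \|w\|_1=1}\ \sum_{i=1}^K\log\langle\mathcal G_i,w\rangle,\qquad S=\operatorname{supp}\hat w.\tag{2}$$

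## 4 Sparsity Analysis

### 4.1 Assumptions

**Assumption 1** (Gaussian logits). *There are deterministic biases $b_j\in\mathbb R$, distinct embeddings $\theta_j\in\mathbb R^d$, and means $a_i\in\mathbb R^d$ such that*

$$\mathcal G_i=\operatorname{Softmax}\big((b_j+\langle\theta_j,X_i\rangle)_{j\le D}\big),\qquad X_i\sim\mathcal N(a_i,I_d)\ \text{independently}.$$

**Assumption 2** (Bounded fluctuation). *All $\theta_j$ and $a_i$ have Euclidean norm at most $\sigma$.*

With $a_i=0$, this covers every Gaussian law for the logits with variances at most $\sigma^2$, provided no two logits differ by a constant. The covariance may be singular, as it is when the hidden dimension is smaller than $D$. The biases are unrestricted, so token frequencies may be arbitrarily uneven.

### 4.2 Sparsity of the Learned Vocabulary

**Theorem 1** (Square-root law). *For every $\eta>0$ there is $\Gamma=\Gamma(\eta)$ with the following property. Under Assumptions 1 and 2, $\hat w$ is almost surely unique, and for every $t\ge1$,*

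$$\mathbb P\Big(|S|>\Gamma e^{\Gamma\sigma^2}D^\eta\sqrt{Kt}\Big)\le e^{-t}.\tag{3}$$

**Remark 1.** Our constant $\Gamma$ is very large. The theorem identifies a growth rate and gives no useful numerical bound for a handful of examples.

**Corollary 1** (Learned prompts). *Suppose that, given the labels, Assumptions 1 and 2 hold for every prompt and category with a common $\sigma$. For $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $N^n$ prompts, the minimizer of (1) has at most*

$$\Gamma e^{\Gamma\sigma^2}D^\eta\sqrt{CK\big(1+n\log N+\log(C/\delta)\big)}$$

*nonzero entries. The bound therefore holds for any single prompt selected using the data.*

**Corollary 2** (Mixtures and portfolios). *Bound (3) holds, in every dimension, for:*

*(a) the number of atoms of the unit-covariance Gaussian location NPMLE restricted to $D$ fixed points in the ball of radius $\sigma$, when the $K$ observations are i.i.d. from any such mixture with mixing law in that ball;*

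*(b) the number of assets in the empirical log-optimal long-only portfolio, when the $K$ log-return vectors are i.i.d. Gaussian with variances at most $\sigma^2$ and no two coordinates differ by a constant.*

**Proof skeleton.** The optimal value is a convex function of the hidden states. Its Hessian has many large eigenvalues whenever the selected tokens satisfy an empirical Poincaré inequality (Lemma 1). A change of variables shows that this is unlikely.

The difficulty is that selected tokens can be nearly dependent at arbitrarily small scales. We therefore choose subsets $T_0,\dots,T_J=S$ that represent $S$ at increasing precision (Lemma 3). At precision $e^{-B}$, we prove a Poincaré inequality that loses only $e^{O(\varepsilon B)}$, for a small $\varepsilon$ (Lemmas 4–6). This gives $|T_0|\le K^{1/2+o(1)}$ (Lemma 7). A second change of variables shows that multiplying $B$ by a large constant multiplies the size bound by only $1000$ (Lemma 8). Iterating reaches all of $S$ at the cost of an arbitrarily small power of $K$. The proofs are in Appendices A.3 and A.4.

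## 5 Lower Bounds

Independent logits already show the limits of (3).

**Theorem 2.** *Let all logits be independent $\mathcal N(0,\sigma^2)$ variables. Each statement holds with probability tending to one.*

*(a) If $\sigma=1$ and $D=K\to\infty$, then $|S|\ge c\sqrt{K/\log K}$ for an absolute $c>0$.*

*(b) If $\sigma^2=36\log K$ and $D=K\to\infty$, then $|S|\ge K^{3/4}$.*

*(c) If $\sigma=1$, $K$ is fixed and $D\to\infty$, then $|S|=K$.*

Thus the exponent $1/2$ cannot be lowered, $e^{\Gamma\sigma^2}$ cannot be replaced by $e^{o(\sigma^2)}$ when $\eta<1/4$, and the dependence on $D$ cannot be removed. The proof is in Appendix A.5.

## 6 Conclusion

For Gaussian logits of bounded variance and vocabularies of polynomial size, the worst-case size of the label vocabulary selected by the LEAP objective is $K^{1/2+o(1)}$. The upper bound holds for every penalty weight, hidden dimension and configuration of distinct embeddings. It concerns exact minimizers for individual prompts. Whether $D^\eta$ can be replaced by a power of $\log D$, and how far the Gaussian assumption can be relaxed, remain open.

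## A Appendix

### A.1 Notations and Parameters

Let $\gamma$ be the standard Gaussian measure and $|\cdot|$ the Euclidean or operator norm. Put $X=(X_1,\dots,X_K)$ and $Z_i=X_i-a_i$. Projecting onto the span of the $\theta_j$, we assume $d\le D$. Cauchy–Schwarz gives, for $\gamma_a=\mathcal N(a,I)$,

$$e^{-|a|^2}\gamma(E)^2\le\gamma_a(E)\le e^{|a|^2/2}\gamma(E)^{1/2}.\tag{4}$$

The functions $\varphi_j(x)=e^{\langle\theta_j,x\rangle}$ are linearly independent. Write $U_T=\operatorname{span}\{\varphi_j:j\in T\}$ and $\|\sum_jc_j\varphi_j\|_1=\sum_j|c_j|$.

A *mixture* is a convex combination of the $\varphi_j$. A combination is *$s$-sparse* if it has at most $s$ terms. For mixtures $F,F_0$ we write $\Lambda=\log F$ and $\Lambda_0=\log F_0$. Their derivatives are cumulants of distributions on the $\theta_j$, so

$$|\nabla\Lambda|\le\sigma,\qquad\nabla^2\Lambda\succeq0,\qquad\operatorname{tr}\nabla^2\Lambda\le\sigma^2,\qquad|\nabla^3\Lambda|\le8\sigma^3.\tag{5}$$

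We deduce Theorem 1 from the following statement.

**Proposition 2.** *For $\eta\in(0,1/8]$ and $A\ge1$ there are $c_0>0$ and $K_0$ such that the following holds under Assumptions 1 and 2. If $K\ge K_0$, $D\le K^A$, $1\le\sigma^2\le c_0\log K$ and $1\le t\le K^{1-8\eta}$, then $|S|\le K^{4\eta}\sqrt{Kt}$ with probability at least $1-e^{-t}$.*

Lemmas 3–8 use these hypotheses and take $K$ sufficiently large in terms of $\eta$ and $A$. With $C_N$ from (F3) below, fix the constants

$$\mu=1000^{3A/\eta},\quad\varepsilon=\min\Big\{\frac1{400\mu},\frac{\eta}{40000A}\Big\},\quad\rho=\sqrt{\frac{\varepsilon}{2000A}},\quad h=\frac{12}{\varepsilon}\log\frac{\pi C_N}{\rho}.$$

Put $\Delta=K^A$, $p=\Delta^{-300}$, $R=\frac18\varepsilon e^{-h}\log K$, and

$$\Omega=\{x:\ |x|\le\Delta,\ \max_j|\langle\theta_j,x\rangle|\le R\}.$$

Choose $c_0$ so small that $e^{\sigma^2}\le K^\varepsilon$ and, by Gaussian tail bounds, $\gamma(\Omega^c)\le p/8$. On $\Omega$, every mixture takes values in $[e^{-R},e^R]$, and $e^{8R}\le K^\varepsilon$.

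Let $J$ be the least integer with $\mu^J\ge\Delta^3$. For $0\le\nu\le J$, define

$$B_\nu=1000\mu^\nu\log\Delta,\quad\omega_\nu=e^{\varepsilon B_\nu},\quad\kappa_\nu=\omega_\nu^{-10},\quad s_\nu=1000^\nu\lceil K^\eta\sqrt{Kt}\rceil.$$

Since $1000^{J-1}<K^\eta$, we have

$$t\le s_0,\qquad s_J\le2000K^{2\eta}\sqrt{Kt}\le K^{1-\eta}.\tag{6}$$

The choice of $\varepsilon$ gives

$$\omega_\nu\ge K^{1000\varepsilon},\qquad\kappa_0\ge K^{-\eta/4},\qquad\kappa_{\nu+1}\ge e^{-B_\nu/40}.\tag{7}$$

### A.2 Cited Results

Besides standard concentration inequalities, we use the following facts.

**(F1)** (Alexandrov; Villani, 2009, Theorem 14.25.) At almost every point, a finite convex function has a second-order Taylor expansion, and its gradient is differentiable relative to its domain, with the same Hessian. We call these points *regular*.

**(F2)** (Fremlin, 2001, Theorem 263D.) Let $E\subset\mathbb R^m$ be measurable, and let $\mathcal T:E\to\mathbb R^m$ be injective and differentiable relative to $E$. For every probability density $f$, we have $\int_Ef(\mathcal Tx)|\det\nabla\mathcal T(x)|\,dx\le1$.

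**(F3)** (Nazarov, 1993.) There is an absolute $C_N\ge1$ such that, for $P(v)=\sum_{l=1}^mc_le^{\lambda_lv}$, an interval $L$, and a set $E\subset L$ of positive measure,

$$\sup_L|P|\le e^{|L|\max_l|\operatorname{Re}\lambda_l|}\big(C_N|L|/|E|\big)^{m-1}\sup_E|P|.$$

**(F4)** (Nelson, 1973.) For $0<r<1$ and $Y'\sim\gamma$, the operator $f\mapsto\mathbb Ef(r\,\cdot+\sqrt{1-r^2}\,Y')$ is a contraction from $L^2(\gamma)$ to $L^{1+r^{-2}}(\gamma)$.

**(F5)** (Warren, 1968.) For $m$ polynomials $P_i$ of degree at most four in $k\le m$ variables, there are at most $(O(m))^k$ sets of the form $\{i:P_i(z)>0\}$.

**(F6)** (Maurer, 2016.) Let $V\subset(\mathbb R^2)^K$ be bounded and let each $f_i$ be $L$-Lipschitz. With independent uniform signs $\epsilon_i,\epsilon_{il}$,

$$\mathbb E\sup_{v\in V}\sum_i\epsilon_if_i(v_i)\le\sqrt2L\,\mathbb E\sup_{v\in V}\sum_{i,l}\epsilon_{il}v_{il}.$$

### A.3 Lemmas

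Define

$$\Psi(X)=\max_{m\ge0}\Big\{\sum_i\log\sum_jm_j\varphi_j(X_i)-\sum_je^{-b_j}m_j\Big\}.$$

This function is finite and convex. By the scaling in Proposition 1, its maximizers are $m_j=Ke^{b_j}\hat w_j$. The *fitted mixture* is $F=\sum_jm_j\varphi_j/\|m\|_1$.

**Lemma 1** (Hessian of the optimal value). *At a regular point $X$ of $\Psi$, the maximizer is unique, $|S|\le K$, and $\nabla_{X_i}\Psi=\nabla\Lambda(X_i)$. Moreover,*

$$H:=\nabla^2\Psi(X)-\operatorname{diag}\big(\nabla^2\Lambda(X_i)\big)_{i\le K}\succeq0.$$

*Suppose $I\subset[K]$, $\kappa>0$, and every $g$ in a subspace $V\subset U_S$ satisfies*

$$\sum_{i\in I}|\nabla(g/F)(X_i)|^2\ge\kappa\sum_{i=1}^K(g/F)(X_i)^2.\tag{8}$$

*Then the principal block $H_I$ has at least $\dim V$ eigenvalues of size at least $\kappa$.*

*Proof.* Take any maximizer $m$. Perturb $X$ in a direction $\xi$, and perturb $m$ within its support. The resulting objective lies below $\Psi$ and touches it at $X$. Comparing first derivatives gives the gradient formula. Comparing second derivatives gives

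$$\xi^\top H\xi\ge2\sum_i\langle\xi_i,\nabla(g/F)(X_i)\rangle-\sum_i(g/F)(X_i)^2\qquad(g\in U_S).\tag{9}$$

Taking $g=0$ shows $H\succeq0$.

If $g$ vanishes at all $X_i$, scaling $g$ in (9) shows that $\nabla g$ also vanishes there. Since $U_S$ is closed under differentiation, all derivatives of $g$ vanish at $X_1$, so $g=0$. Evaluation at the sample is therefore injective on $U_S$, and $|S|\le K$. Two maximizers have the same fitted values by strict concavity of the logarithm. Applying injectivity to the support of their midpoint shows that they coincide.

Finally, for $g\in V$ put $\xi_i=\mathbf 1_{i\in I}\nabla(g/F)(X_i)$. By (8), the map $g\mapsto\xi$ is injective. Using $\kappa g$ in (9) gives $\xi^\top H\xi\ge\kappa|\xi|^2$. ∎

**Lemma 2** (Uniform hitting). *Suppose a family of sets cuts at most $e^L$ subsets from any $2K$ points. Suppose also that $\mathbb P(X_i\in E)\ge q\ge8/K$ for every member $E$ and every $i$. With probability at least $1-2e^{L-Kq/32}$, every member contains at least $Kq/8$ sample points.*

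*Proof.* We use the classical double-sampling argument. If some member contains fewer than $Kq/8$ points, an independent copy of the sample puts at least $Kq/2$ points in it with probability at least $1/2$. Condition on the $K$ unordered pairs and swap within each pair at random. For a fixed subset containing at least $Kq/2$ pooled points, the number assigned to the first sample is a sum of independent Bernoulli variables with mean at least $Kq/4$. It is below $Kq/8$ with probability at most $e^{-Kq/32}$. Take a union bound over the subsets. ∎

We measure functions by the quantile

$$\mathsf Q(g)=\min\{r\ge0:\gamma(|g|>r)\le p\}.$$

Say that $T$ *captures $j$ at level $\nu$* if some residual $r=\varphi_j-\sum_{l\in T}c_l\varphi_l$, with $c\in[-1,1]^T$, satisfies

$$\gamma(|r|>\Delta e^{-B_\nu})\le\Delta p.\tag{10}$$

For each such triple $(j,T,\nu)$, fix one choice of $c$, independently of the data.

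**Lemma 3** (Representative tokens). *(a) Every $U_T$ has a basis $(u_l)$ with $\mathsf Q(u_l)\le1$ and $\|y\|_\infty\le\mathsf Q(\sum_ly_lu_l)$ for all $y$.*

*(b) For every $S\subset[D]$ and $\nu<J$, some $T_\nu\subset S$ captures all $j\in S$ at level $\nu$ and satisfies*

$$\|g\|_1\le\Delta^2e^{B_\nu}\mathsf Q(g)\qquad(g\in U_{T_\nu}).\tag{11}$$

*Proof.* (a) The functional $\mathsf Q$ is finite, homogeneous and lower semicontinuous. It is positive away from zero, because a nonzero analytic function has a null zero set. Hence $\{\mathsf Q\le1\}$ is compact and spans $U_T$. Choose a basis in it with maximal absolute determinant and apply Cramer's rule.

(b) Let $|\cdot|_*$ be the Euclidean norm making the basis of $U_S$ from (a) orthonormal. Then $|g|_*\le\sqrt D\,\mathsf Q(g)$. Also, $|g|\le\sqrt D\,|g|_*$ outside a set of measure at most $Dp$.

Choose $T\subset S$ maximizing $e^{B_\nu|T|}\operatorname{vol}_*(\varphi_l:l\in T)$. Adding an element shows that each $\varphi_j$, $j\in S$, is within distance $e^{-B_\nu}$ of $U_T$. Exchanging an element shows that its projection onto $U_T$ has coefficients in $[-1,1]$. This proves (10). Removing an element shows that each $\varphi_l$, $l\in T$, is at distance at least $e^{-B_\nu}$ from $U_{T\setminus\{l\}}$. Every coefficient of $g\in U_T$ is therefore at most $e^{B_\nu}|g|_*$ in absolute value, which proves (11). ∎

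Fix all these bases and subsets deterministically, and put $T_J=S$. The next lemma turns a gradient bound outside a moderately small set into near-constancy outside a much smaller set.

**Lemma 4** (Propagation of smallness). *Let $0\le\nu\le J$, let $F_0$ be a mixture, and let $g\in U_{[D]}$. If $\nu<J$, assume $\|g\|_1\le e^{2B_\nu}$. If*

$$\gamma\big(|\nabla(g/F_0)|>\omega_\nu^{-2}\big)\le K^{-\varepsilon},$$

*then $\gamma(|g-cF_0|>1/100)\le p/2$ for some $c\in\mathbb R$.*

*Proof.* Drop the index $\nu$. Put $\psi=g/F_0$, let $c$ be a median of $\psi$ under $\gamma$, and let $Y,Y'\sim\gamma$ be independent. Along a path $x(v)$ from $Y'$ to $Y$, define

$$W(v)=F_0(x(v))^2\frac{d}{dv}\psi(x(v))=F_0\dot g-g\dot F_0.$$

We will show that, for $Y$ in a subset of $\Omega$ of measure at least $1-p/2$, there is a set of $Y'\in\Omega$ of measure greater than $1/2$ for which

$$\sup_v|W(v)|\le3K^{2\varepsilon}/\omega.\tag{12}$$

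Our paths have parameter length at most $\pi/2$, and $F_0\ge e^{-2R}$ on them. Thus (12) gives $|\psi(Y)-\psi(Y')|\le5e^{4R}K^{2\varepsilon}/\omega$. As this holds for more than half of all $Y'$, the same bound holds for $|\psi(Y)-c|$. Multiplying by $F_0(Y)\le e^R$ and using (7) proves the lemma.

*Case $\nu<J$.* Take $x(v)=Y'\cos v+Y\sin v$ on $[0,\pi/2]$. For each $v$, the vectors $x(v)$ and $\dot x(v)$ are independent standard Gaussians. Call $v\in[0,\rho]$ *bad* if

$$|\nabla\psi(x(v))|>\omega^{-2}\quad\text{or}\quad|\langle\nabla\psi(x(v)),\dot x(v)\rangle|>K^\varepsilon|\nabla\psi(x(v))|.$$

Let $q_1(Y)$ and $q_2(Y)$ be the conditional probabilities of these two events, averaged over $v\in[0,\rho]$. By (F4) and Minkowski's inequality, $\|q_1\|_{\rho^{-2}}\le K^{-\varepsilon/2}$. Hence

$$\mathbb P(q_1>1/100)\le(100K^{-\varepsilon/2})^{\rho^{-2}}\le p/8.$$

Also $\mathbb Eq_2\le2e^{-K^{2\varepsilon}/2}$, so $\mathbb P(q_2>1/100)\le p/8$.

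Fix $Y\in\Omega$ with $q_1,q_2\le1/100$. With probability greater than $1/2$, we have $Y'\in\Omega$ and at most half of $[0,\rho]$ is bad. On the remaining part, $|W|\le K^{2\varepsilon}\omega^{-2}$.

The function $W$ is entire and $2\pi$-periodic. For $|\operatorname{Im}v|\le h$, both $\langle\theta_j,x(v)\rangle$ and $\langle\theta_j,\dot x(v)\rangle$ have modulus at most $2Re^h$. Therefore

$$|W(v)|\le\|g\|_1\,4Re^h\exp(4Re^h)\le e^{3B}.$$

Its $l$-th Fourier coefficient has modulus at most $e^{3B-h|l|}$. Truncation at degree $k=\lceil5B/h\rceil$ thus has error at most $e^{-B}$ on the real line. Apply (F3) to the truncation. The loss is at most

$$(\pi C_N/\rho)^{2k}\le(\pi C_N/\rho)^{12B/h}=\omega.$$

So $\sup|W|\le\omega(K^{2\varepsilon}\omega^{-2}+e^{-B})+e^{-B}$, which gives (12).

*Case $\nu=J$.* Fix $Y\in\Omega$ and take $x(v)=(1-v)Y'+vY$ on $[0,1]$. For $v\le\Delta^{-2}$, Pinsker's inequality shows that the law of $x(v)$ is within $O(1/\Delta)$ of $\gamma$ in total variation. With probability greater than $1/2$, we therefore have $Y'\in\Omega$ and $|\nabla\psi(x(v))|\le\omega^{-2}$ on at least half of $[0,\Delta^{-2}]$. There, $|W|\le2\Delta e^{2R}\omega^{-2}$.

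Now $W$ is an exponential sum with at most $\Delta^2$ terms and real exponents of modulus at most $4R$. The loss in (F3) is at most $e^{4R}(2C_N\Delta^2)^{\Delta^2}$. This is at most $\omega/\Delta$, since $\omega\ge e^{\varepsilon\Delta^3}$. Again (12) follows. ∎

Define the deterministic exceptional set $\mathcal B_{T,\nu}$ to consist of all $x$ for which at least one of the following holds:

- $x\notin\Omega$;
- $|u_l(x)|>1$ for some element of the fixed basis of $U_T$;
- $\max\{|r(x)|,|\nabla r(x)|,|\nabla^2r(x)|\}>e^{-B_\nu/4}$ for the fixed residual $r$ of some token captured by $T$ at level $\nu$.

**Lemma 5** (Typical samples). *There is an event $\mathcal E$ of probability at least $1-e^{-t}/2$ on which $X$ is regular and the following hold.*

*(i) For all $\nu\le J$ and $|T|\le s_\nu$, at most $s_\nu/20$ sample points lie in $\mathcal B_{T,\nu}$.*

*(ii) Let $g$ and the mixture $F_0$ be $s_J$-sparse. If $\{|\nabla(g/F_0)|>1\}$ has $\gamma$-measure greater than $K^{-\varepsilon}$, it contains at least $K^{1-3\varepsilon}/8$ sample points.*

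*(iii) For every mixture,*

$$\sum_i\big(\langle Z_i,\nabla\Lambda(X_i)\rangle-\operatorname{tr}\nabla^2\Lambda(X_i)\big)\le K^{\eta/2}\sqrt{Kt}.$$

*Proof.* (i) Let $r$ satisfy (10), and put $\beta=e^{-B_\nu/3}$. Consider the at most $3\Delta^2$ shifts $y\in\{0,\beta e_k,\beta(e_k+e_l)\}$. By (4), for each of them $|r(x+y)|\le\Delta\beta^3$ outside a set of $x$ of measure at most $2\sqrt{\Delta p}$.

Within distance $2\beta$ of $\Omega$, the second and third partial derivatives of $r$ are bounded by $2\Delta\sigma^3e^{R+2\beta\sigma}\le\Delta^2$. If $x\in\Omega$ satisfies all the shifted bounds, finite differences bound the first and second partial derivatives at $x$ by $3\Delta^2\beta$. The gradient and Hessian then have norm at most $3\Delta^3\beta\le e^{-B_\nu/4}$.

A union bound gives $\gamma(\mathcal B_{T,\nu})\le\Delta^4\sqrt p$, so $\mathbb P(X_i\in\mathcal B_{T,\nu})\le\Delta^{-72}$ by (4). There are at most $\Delta^{2s_\nu}$ choices of $T$. Thus (i) fails at level $\nu$ with probability at most

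$$\Delta^{2s_\nu}(K\Delta^{-72})^{s_\nu/20}\le\Delta^{-s_\nu}.$$

The sum over $\nu$ is at most $e^{-t}/10$.

(ii) Once the two supports are fixed, membership in the set is the inequality $|F_0\nabla g-g\nabla F_0|^2>F_0^4$. This has degree four in at most $2s_J$ coefficients. By (F5), (4) and (6), Lemma 2 applies with $L=O(K^{1-\eta}\log\Delta)$ and $q=K^{-3\varepsilon}$. The failure probability is at most $e^{-t}/10$.

(iii) Call the summand $f_i(m)$, where $m$ is the vector of mixture weights. Gaussian integration by parts gives $\mathbb Ef_i(m)=0$. Explicitly,

$$f_i(m)=\frac{\sum_{j,l}m_jm_l\,\varphi_j(X_i)\varphi_l(X_i)\big(\langle\theta_j,Z_i\rangle-|\theta_j|^2+\langle\theta_j,\theta_l\rangle\big)}{\sum_{j,l}m_jm_l\,\varphi_j(X_i)\varphi_l(X_i)}.$$

Let $\chi_i=\mathbf 1_{X_i\in\Omega}$. When $\chi_i=1$, the numerator and denominator are convex combinations of $D^2$ numbers in $[-K^\varepsilon,K^\varepsilon]$ and $[K^{-\varepsilon},K^\varepsilon]$, respectively. Division is $2K^{3\varepsilon}$-Lipschitz on this rectangle. Symmetrization, (F6) and the maximal inequality for $D^2$ Rademacher sums give

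$$\mathbb E\sup_m\sum_i\big(\chi_if_i-\mathbb E\chi_if_i\big)=O\big(K^{4\varepsilon}\sqrt{K\log\Delta}\big).$$

By bounded differences, the supremum is at most $K^{5\varepsilon}\sqrt{Kt}$ except with probability $e^{-t}/20$.

The remaining terms satisfy

$$|(1-\chi_i)f_i|\le V_i:=(1-\chi_i)\big(\max_j|\langle\theta_j,Z_i\rangle|+\sigma^2\big).$$

Cauchy–Schwarz gives $\mathbb Ee^{V_i}\le1+(\Delta^{-72}\cdot2De^{4\sigma^2})^{1/2}\le1+1/K$. Hence $\sum_i\mathbb EV_i\le1$, and $\sum_iV_i\le t+4$ except with probability $e^{-t}/20$. Adding these bounds proves (iii). ∎

From now on, $F$ is the fitted mixture and $T_\nu$ are the representatives of its support $S$.

**Lemma 6** (Empirical Poincaré inequality). *Assume $\mathcal E$. Let $T\subset T_\nu$ have size $s_\nu$, let $F_0$ be an $s_\nu$-sparse mixture, and let $I\subset[K]$ omit at most $s_\nu/10$ indices. Suppose that, for all $i\in I$,*

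$$X_i\notin\mathcal B_{T,\nu},\qquad|\nabla\Lambda(X_i)-\nabla\Lambda_0(X_i)|\le\kappa_\nu.$$

*Then $H_I$ has at least $s_\nu/2$ eigenvalues of size at least $\kappa_\nu$.*

*Proof.* Drop the index $\nu$ from $s,B,\omega,\kappa$. Write $g_y=\sum_ly_lu_l$ in the fixed basis of $U_T$, and define the quadratic form

$$P(y)=\sum_{i\in I}|\nabla(g_y/F_0)(X_i)|^2.$$

Let $E\subset\mathbb R^s$ be spanned by its eigenvectors with eigenvalues at most $K\omega^{-5}$. We claim that $\dim E<s/8$.

For a unit vector $y\in E$, the gradient of $g_y/F_0$ exceeds $\omega^{-2}$ in norm at no more than $K/\omega+s/10<K^{1-3\varepsilon}/8$ sample points. Lemma 5(ii), applied to $\omega^2g_y$, gives the gradient hypothesis of Lemma 4. If $\nu<J$, (11) also gives $\|g_y\|_1\le\Delta^3e^B\le e^{2B}$. Hence some $c_y$ satisfies

$$\gamma(|g_y-c_yF_0|>1/100)\le p/2.$$

A $k$-dimensional subspace of $\mathbb R^s$ contains a unit vector with a coordinate at least $\sqrt{k/s}$, because its orthogonal projection has trace $k$. If $\dim E\ge s/8$, we can therefore find unit vectors $y,y'\in E$ and indices $l,l'$ with

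$$y_l\ge1/4,\qquad y'_l=0,\qquad y'_{l'}\ge1/4.$$

Choose $\alpha,\alpha'$ with $\max\{|\alpha|,|\alpha'|\}=1$ and $\alpha c_y+\alpha'c_{y'}=0$. Then $\mathsf Q(g_{\alpha y+\alpha'y'})\le1/50$. But $\|\alpha y+\alpha'y'\|_\infty\ge1/32$: use coordinate $l$ if $|\alpha|\ge1/8$, and coordinate $l'$ otherwise. This contradicts Lemma 3(a) and proves the claim.

The form $\sum_{i\in I}g_y(X_i)^2$ has trace at most $Ks$. It is therefore at most $8K|y|^2$ on a subspace of codimension at most $s/8$. Intersect this subspace with $E^\perp$, and impose $g_y(X_i)=0$ for $i\notin I$. The result has dimension at least $s/2$, and on it

$$\sum_{i=1}^K(g_y/F)(X_i)^2\le8Ke^{2R}|y|^2.$$

The identity $F\nabla(g/F)=F_0\nabla(g/F_0)-g\nabla(\Lambda-\Lambda_0)$ gives, on the same subspace,

$$\Big(\sum_{i\in I}|\nabla(g_y/F)(X_i)|^2\Big)^{1/2}\ge\big(e^{-2R}\omega^{-5/2}-\sqrt8e^R\omega^{-10}\big)\sqrt K|y|\ge\omega^{-3}\sqrt K|y|.$$

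Thus (8) holds with $\kappa=\omega^{-10}$, and Lemma 1 applies. ∎

**Lemma 7** (Coarsest level). $\mathbb P(\mathcal E,\ |T_0|\ge s_0)\le e^{-t}/4$.

*Proof.* Fix $X$ in this event and a set $T\subset T_0$ of size $s_0$. Let $F_0$ be the average of $s_0$ functions $\varphi_j$ drawn independently according to the weights of $F$. We have

$$\nabla(\Lambda-\Lambda_0)=\frac{\nabla(F-F_0)-(F-F_0)\nabla\Lambda_0}{F}.\tag{13}$$

At each point of $\Omega$, the expected squared norm of (13) is at most $4\sigma^2e^{4R}/s_0$. For some realization of $F_0$, the number of sample points in $\Omega$ where that norm exceeds $\kappa_0$ is thus at most

$$\frac{4\sigma^2e^{4R}K}{s_0\kappa_0^2}\le\frac{s_0}{20}.$$

Remove these points and those in $\mathcal B_{T,0}$. Lemma 6 and eigenvalue interlacing show that $H$ has at least $s_0/2$ eigenvalues of size at least $\kappa_0$.

Put $\tau=\sqrt{t/K}$, so that $\tau\sigma^2\le1$. The map $\mathcal T(X)=X+\tau\nabla\Psi(X)$ is injective by convexity. Let $G=\operatorname{diag}(\nabla^2\Lambda(X_i))$. Since $0\preceq\tau G\preceq\mathrm{Id}$ and $\operatorname{tr}G^2\le K\sigma^4$,

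$$\det\nabla\mathcal T\ge\det(\mathrm{Id}+\tau G)\Big(1+\frac{\tau\kappa_0}2\Big)^{s_0/2}\ge\exp\Big(\tau\operatorname{tr}G-\frac{\sigma^4t}2+\frac{\tau\kappa_0s_0}8\Big).$$

The density $f$ of $X$ satisfies

$$\frac{f(\mathcal TX)}{f(X)}\ge\exp\Big(-\tau\sum_i\langle Z_i,\nabla\Lambda(X_i)\rangle-\frac{\sigma^2t}2\Big).$$

By Lemma 5(iii) and (7), the product of these two bounds is at least

$$\exp\big((K^{3\eta/4}/8-K^{\eta/2}-\sigma^4)t\big)\ge4e^t.$$

Now apply (F2) on the event. ∎

**Lemma 8** (Refinement). *For $\nu<J$,*

$$\mathbb P\big(\mathcal E,\ |T_\nu|<s_\nu,\ |T_{\nu+1}|\ge s_{\nu+1}\big)\le\Delta^{-s_{\nu+1}}.$$

*Proof.* Write $B=B_\nu$, $s=s_{\nu+1}=1000s_\nu$ and $\delta=e^{-B/5}\le\Delta^{-200}$.

*Step 1: a short description of the fit.* Fix $X$ in the event. Each $j\in S$ has a fixed representation $\varphi_j=\sum_{l\in T_\nu}c_{jl}\varphi_l+r_j$ at level $\nu$. Apply Carathéodory's theorem to the vectors $(c_{jl})_l$. It gives a mixture on at most $|T_\nu|+1\le s_\nu$ tokens of $S$ whose difference from $F$ is a combination of the $r_j$ with total absolute coefficient at most $2$.

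Round its weights, within the simplex on the same tokens, to multiples of $1/\lceil e^B\rceil$. Call the result $F_0$. The rounding error in $\|\cdot\|_1$ is at most $\Delta e^{-B}$, and $F_0$ belongs to a deterministic family of at most $e^{2Bs_\nu}$ mixtures.

Outside $\mathcal B_{T_\nu,\nu}$, the derivatives of $F-F_0$ of orders zero, one and two have norm at most $3e^{-B/4}$. By (5), (13) and $\nabla^2\Lambda=\nabla^2F/F-\nabla\Lambda\nabla\Lambda^\top$, the first two derivatives of $\Lambda-\Lambda_0$ have norm $O(\sigma^2e^Re^{-B/4})\le\delta$ there.

Choose $T\subset T_{\nu+1}$ of size $s$, and let $I$ index the points outside $\mathcal B_{T_\nu,\nu}\cup\mathcal B_{T,\nu+1}$. It omits at most $s/10$ indices. By (7), $\kappa_{\nu+1}\ge\delta^{1/8}$, so Lemma 6 applies at level $\nu+1$. Hence $X$ belongs to the set $E_{I,F_0}$ of regular points satisfying:

- $X_i\in\Omega$, $|\nabla(\Lambda-\Lambda_0)(X_i)|\le\delta$ and $|\nabla^2(\Lambda-\Lambda_0)(X_i)|\le\delta$ for all $i\in I$;
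- $H_I$ has at least $s/2$ eigenvalues of size at least $\delta^{1/8}$.

*Step 2: each description is unlikely.* Fix $I$ and $F_0$. Put $\Psi_0(X)=\Psi(X)-\sum_{i\in I}\Lambda_0(X_i)$. On $E_{I,F_0}$, define

$$\mathcal T(X)_i=\begin{cases}X_i+\delta^{-1/4}\nabla_{X_i}\Psi_0(X),&i\in I,\\X_i,&i\notin I.\end{cases}$$

By Lemma 1, each point moves by at most $\delta^{3/4}$.

To prove injectivity, suppose $\mathcal T(X)=\mathcal T(X')$. Then $X$ and $X'$ agree outside $I$, and $|X_i-X'_i|\le2\delta^{3/4}$. Let $\Lambda$ be the fit at $X$. By (5), along each segment $[X_i,X'_i]$ with $i\in I$,

$$|\nabla^2(\Lambda-\Lambda_0)|\le\delta+32\sigma^3\delta^{3/4}\le\delta^{1/2}.$$

Using the maximizer at $X$ as a competitor at $X'$ gives

$$\Psi_0(X')\ge\Psi_0(X)+\langle\nabla\Psi_0(X),X'-X\rangle-\tfrac12\delta^{1/2}|X'-X|^2.$$

Exchange $X$ and $X'$ and add the two inequalities. We obtain

$$0=\langle\mathcal TX-\mathcal TX',X-X'\rangle\ge(1-\delta^{1/4})|X-X'|^2,$$

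so $X=X'$.

The derivative of $\mathcal T$ is block triangular. Its $I$-block is symmetric and dominates $(1-\delta^{3/4})\mathrm{Id}+\delta^{-1/4}H_I$, and its other diagonal block is the identity. Hence

$$\det\nabla\mathcal T\ge(1-\delta^{3/4})^{dK}\,\delta^{-s/16}\ge\tfrac12\delta^{-s/16}.$$

Since $|Z_i|\le2\Delta$ for $i\in I$, the density of $X$ satisfies

$$f(\mathcal TX)/f(X)\ge\exp\big(-K(2\Delta\delta^{3/4}+\delta^{3/2})\big)\ge\tfrac12.$$

By (F2), $\mathbb P(E_{I,F_0})\le4e^{-Bs/80}$.

*Step 3: union bound.* There are at most $\Delta^s\le e^{Bs/1000}$ choices of $I$ and at most $e^{Bs/500}$ choices of $F_0$. The total probability is at most $4e^{-0.0095Bs}\le\Delta^{-s}$. ∎

### A.4 Proof of the Square-Root Law

*Proof of Proposition 2.* By Lemmas 5, 7 and 8, we have $|T_\nu|<s_\nu$ for all $\nu\le J$, except with probability at most

$$\frac{e^{-t}}2+\frac{e^{-t}}4+\sum_{\nu=1}^J\Delta^{-s_\nu}\le e^{-t}.$$

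Since $T_J=S$, (6) gives $|S|<s_J\le K^{4\eta}\sqrt{Kt}$. ∎

*Proof of Theorem 1.* By (F1) and Lemma 1, almost surely the maximizer is unique and $|S|\le\min\{K,D\}$. We may assume $\eta\le1$. Take $c_0$ and $K_0$ from Proposition 2 with parameters $\eta/8$ and $A=1/\eta$, and put $\bar\sigma=\max\{\sigma,1\}$.

For sufficiently large $\Gamma$, the bound $\min\{K,D\}$ already proves (3) in each of the cases

$$K<K_0,\qquad D\le\sqrt K,\qquad D\ge K^{1/\eta},\qquad\bar\sigma^2>c_0\log K.$$

Otherwise $K^{\eta/2}\le D^\eta$. If $t>K^{1-\eta}$, then $D^\eta\sqrt{Kt}\ge K$ and we are done. In the remaining case, Proposition 2 with $\bar\sigma$ gives $|S|\le K^{\eta/2}\sqrt{Kt}\le D^\eta\sqrt{Kt}$ with probability at least $1-e^{-t}$. ∎

*Proof of Corollary 1.* Apply Theorem 1 to each prompt and nonempty category with $t=1+n\log N+\log(C/\delta)$. Take a union bound, and use Proposition 1 and $\sum_c\sqrt{K_c}\le\sqrt{CK}$. ∎

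*Proof of Corollary 2.* Multiplying $\mathcal G_i$ by a positive scalar does not change (2). For (a), condition on the latent means $a_i$ and take $b_j=-|\theta_j|^2/2$. For (b), take $a_i=0$, let $b$ be the mean log-return, and let the $\theta_j$ be the rows of a square root of the covariance matrix. ∎

### A.5 Proof of the Lower Bounds

*Proof of Theorem 2.* Write the logits as $\sigma Z_{ij}$, with the $Z_{ij}$ independent standard Gaussians.

(a) Put $Y_{ij}=e^{Z_{ij}-1/2}$, so that $\hat w$ maximizes $\ell(w)=\sum_i\log\langle w,Y_i\rangle$. The row average $\bar Y_i$ satisfies

$$\mathbb E|\log\bar Y_i|\le\mathbb E\big[|\bar Y_i-1|(1+1/\bar Y_i)\big]=O(K^{-1/2}),$$

by Cauchy–Schwarz and Jensen's inequality. With probability tending to one, the uniform vector therefore has $\ell\ge-\sqrt{K\log K}$. Truncation at $K^{1/4}$ and Bernstein's inequality also give $\max_j\sum_i(Y_{ij}-1)=O(\sqrt{K\log K})$ with probability tending to one.

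Let $k=\lfloor c\sqrt{K/\log K}\rfloor$. For a $k$-sparse $w$, the variable $W_i=\langle w,Y_i\rangle-1$ has variance $(e-1)|w|^2\ge1/k$ and bounded kurtosis. The Paley–Zygmund inequality gives $\mathbb P(W_i^2>1/(2k))\ge q$ for an absolute $q>0$. By (F5) and Lemma 2, with probability tending to one, every $k$-sparse $w$ has at least $qK/8$ such indices. Since $\log(1+u)\le u-\frac14\min\{u^2,1\}$, every such $w$ satisfies

$$\ell(w)\le O(\sqrt{K\log K})-\frac{qK}{64k}.$$

For small $c$, this is less than the value of the uniform vector.

(b) Use the equivalent objective $\ell(w)=\sum_i\log\sum_jw_je^{\sigma Z_{ij}}$. For a set $T$ of size $\lfloor K^{3/4}\rfloor$, the function $\sum_i\max_{j\in T}Z_{ij}$ is $\sqrt K$-Lipschitz and has mean at most $K\sqrt{1.5\log K}$. It exceeds its mean by $K$ with probability at most $e^{-K/2}$, and there are $e^{o(K)}$ such sets. With probability tending to one, every vector supported on one of them therefore has

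$$\ell\le(6\sqrt{1.5}+o(1))K\log K.$$

The uniform vector has

$$\ell\ge\sigma\sum_i\max_jZ_{ij}-K\log K=(6\sqrt2-1-o_{\mathbb P}(1))K\log K.$$

The claim follows because $6\sqrt2-1>6\sqrt{1.5}$.

(c) Use the objective from (b) with $\sigma=1$, and put $r=\sqrt{2\log D}$. As $D\to\infty$, both $\max_jZ_{ij}/r$ and $\max_j|Z_{\cdot j}|/r$ tend to one in probability. Giving weight $1/K$ to a maximizing token of each example yields $\ell\ge(1-o_{\mathbb P}(1))Kr$.

For a $k$-sparse vector, group the examples by their best token in its support. Two applications of Cauchy–Schwarz give $\ell\le\sqrt{Kk}\max_j|Z_{\cdot j}|$. Thus, with probability tending to one, no vector with $k<K$ is optimal. Lemma 1 gives $|S|\le K$. ∎
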